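# The Capacity of Safety Certified Platoons under Unreliable Inter-vehicle Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative adaptive cruise control (CACC) is meant to raise road capacity, but a safety certificate cannot count on the delivery of any radio packet. We determine how much capacity survives this requirement. We consider $N$ followers with synchronized clocks and exact, bounded actuation. They obey a common protocol, which must avoid collisions for every admissible lead motion and every pattern of delay and loss. Suppose that each follower has a reliable, exact radar of finite latency $\theta$, and that the network is stationary and spreads information at a uniform rate of one vehicle per $\mu$ time units. Then the least mean time gap, as $N\to\infty$, is exactly $\mu$. Accepting a risk of collision does not reduce it. With all-to-all broadcast, delay $\tau$ and independent losses of probability $p<1$, the least *total* gap at speed $v$ is $v\sqrt{2\tau\theta N}+O(\log N)$ with high probability. Without radar it is at least linear in $N$. If the radar has bounded errors, the order $\sqrt N$ and the time gap set by the radio's own spreading rate remain attainable.

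## I. Introduction

The number of vehicles that a lane can carry is limited by the distance they keep for safety. CACC shortens this distance by adding radio messages to radar measurements. The two sources are very different. The radar is dependable but sees only the next vehicle. The radio reaches many vehicles at once but may fail at any moment.

Two approaches dominate the analysis of CACC. String stability analysis asks whether disturbances grow along the platoon, and it has been carried out under delay [2] and random loss [3]. It indicates that a broadcast from the lead vehicle permits constant spacing [4], but it does not exclude collisions when the radio fails.

Formal verification does exclude them. Loos et al. verified a controller with ideal communication [5], and later one that returns control to the driver after a timeout [6]. Da Silva and Lin [1] removed the driver and verified a control envelope under bounded delay and arbitrary loss. Mair and Althoff [7] gave a loss-tolerant protocol that also negotiates braking limits. In these designs each vehicle is prepared for its predecessor to brake without notice, which costs a fixed time gap per vehicle. Capacity has been computed for such pairwise rules [8], and short safe platoons have been synthesized under dependable communication [9].

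Da Silva and Lin close by pointing to the tradeoff between communication and control performance. We know of no earlier result that determines this tradeoff over all certified protocols. The obstacle is that a vehicle which hears that the lead has not braked cannot simply drive on. Its predecessor may have missed the same message and may be braking for that reason. Hence one might expect certification to cancel the benefit of broadcasting.

Our main contribution is to show that this expectation is correct without a radar and false with one, however slow it is. We assume that the followers obey the protocol, share a clock and actuate exactly. Consider a radio of delay $\tau$ that normally reaches $k$ vehicles, and a radar of latency $\theta\ge\tau/k$ with bounded errors. In a long certified platoon, the radar alone needs a mean time gap of at least $\theta$. The radio alone needs at least $\tau$, whatever its range. Together they need exactly $\tau/k$.

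- Unlike [1] and [5]–[8], which study particular envelopes or spacing rules, this work bounds all protocols. For an exact radar and any time-invariant delivery pattern, our bounds on platoon length differ by a constant independent of $N$ (Theorem 1).
- Unlike Chandy and Misra [10] and Ben-Zvi and Moses [11], who characterize the message patterns needed to order events, this work treats moving vehicles and computes the resulting rates. The counter of Section III is a line-network form of the *centipede* of [11]. Lemma 1 and the deletion step in Section IV adapt their arguments. The reduction from platoon safety, the physical protocols and Theorems 2–4 are the new parts.
- Unlike [12], which speeds up ordered responses by allowing a probability of error, this work allows none. With an exact radar, this costs no capacity in stationary networks with a uniform spreading rate (Theorem 2).
- Unlike [4], this work requires safety under radio failure. The lead-and-predecessor topology then needs a positive time gap, while all-to-all broadcast does not (Theorem 3).

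We also borrow the braking ghost vehicle from [1], advance commitments from vehicle contracts [13] and railway movement authorities, and signalling by motion from distributed robotics [14].

Section II states the problem. Sections III–V reduce it to a quantity $\Lambda$ that depends only on the network, and Section VI evaluates $\Lambda$. Section VII treats radar errors, and Section VIII concludes.

## II. System Model and Problem Formulation

Time is measured in control periods on a common clock. Vehicle $0$ leads vehicles $1,\dots,N$ in one lane, with $x_n'=v_n$ and $v_n'=a_n$. All vehicles are at rest up to time $0$, and $x_0(0)=0$. The lead motion is arbitrary subject to $v_0\ge0$ and $a_0\ge-B$. A follower knows its own position and obeys
$$-b\le a_n\le A,\qquad 0\le v_n\le V_{\max},$$
where $A>0$ and $0<b\le B$. A *collision* occurs if $x_{n-1}-x_n\le L$, where $L>0$ is the vehicle length.

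At each integer time $u\ge0$, the radar of follower $n$ reports $x_{n-1}-x_n$ as it was at time $u-\theta+1$, with an error of at most $\delta$. Thus the integer $\theta\ge1$ is the time from a decision of the predecessor to the first report that can reveal it. The radar is *exact* if $\delta=0$. The absence of a radar is written $\theta=\infty$, with $\lfloor y/\infty\rfloor=0$.

At each integer time $u\ge0$, every vehicle broadcasts a packet of any size. The lead only transmits. We describe the flow of information by a graph on the nodes $(n,u)$, $u\in\mathbb Z$, with

- memory edges $(n,u-1)\to(n,u)$;
- radar edges $(n-1,u-\theta)\to(n,u)$, if $\theta<\infty$;
- radio edges $(m,u)\to(n,u')$, with $n\ge1$ and delay $u'-u\ge1$, one for each delivery.

The set of radio edges is the *pattern*. Edges that leave negative times carry nothing and serve only to let us speak of stationary patterns. A *network* is a probability law on patterns, independent of the motion.

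**Definition 1 (Certified protocol).** The *view* of a follower at time $u$ is everything it has received by then. The view of the lead is its trajectory up to time $u+1$. A *protocol* fixes the initial positions, computes each packet from the sender's view, and computes each follower's acceleration on $[u,u+1]$ from its view at $u$. It is *certified* if no collision occurs for any lead motion, pattern or radar errors. A randomized protocol must satisfy this for every value of its random seed.

Safety therefore does not depend on the network, but performance does. We measure performance by the total gap
$$\ell(t)=x_0(t)-x_N(t)-NL.$$
Fix speeds $0<v<V<V_{\max}$. The lead is *cruising* if its speed never exceeds $v$ and equals $v$ from some time on.

**Definition 2 (Capacity).** A mean time gap $h\ge0$ is *attainable* in a network if there are certified protocols, one for each $N$, such that
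$$\lim_{N\to\infty}\ \limsup_{t\to\infty,\ t\in\mathbb Z}\ \mathbb P\big(\ell(t)>vhN\big)=0$$
for every cruising lead and all radar errors. The infimum of these $h$ is $h^*$. The *capacity* is $v/(L+vh^*)$ vehicles per period.

For comparison, the passive safety of [1] lets every predecessor brake at $B$ without notice. If all radio delays are at least $\tau$, the follower's motion cannot respond for $\min(\tau,\theta)$ periods. Two vehicles at speed $v$ must then be more than $L+v\min(\tau,\theta)$ apart. Definition 1 gives this freedom to the lead alone.

**Problem 1.** Given the vehicle limits, the radar and the network, find the least total gap and the capacity over all certified protocols.

We proceed in five steps: define a counter on the information graph, derive a lower bound from it, build a matching protocol, evaluate the bound, and allow radar errors. Constants in $O(\cdot)$ do not depend on $N$ or $t$.

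## III. The Commitment Counter $\rho$

A *token* is a pair of integers $s\le t$. It stands for permission, effective at the deadline $t$, to use the distance that the lead has covered by time $s$. Its *source* is the node $(0,s)$.

**Definition 3 (Counter and lag).** Fix a token and consider nodes with times at most $t$. Nodes not reachable from the source have $\rho^-=\rho=-\infty$. The source has $\rho^-=0$. At any other reachable node, $\rho^-$ is the largest value of $\rho$ at an in-neighbor. The node $(n,u)$ is *active* if $\rho^-(n,u)\ge n-1$, and its *counter* is
$$
\rho(n,u)=\begin{cases}\max\{\rho^-(n,u),\ n+\lfloor (t-u)/\theta\rfloor\}&\text{if it is active,}\\ \rho^-(n,u)&\text{otherwise.}\end{cases}
$$
Vehicle $n$ *accepts* the token if $(n,t)$ is active. The *lag* $\Lambda(t)$ is the least $T\ge0$ such that vehicle $N$ accepts $(t-T,t)$, or $\infty$ if there is none.

Counters never decrease along edges, and $(n,u)$ is active exactly when $\rho(n,u)\ge n-1$. The idea is that an active vehicle can vouch for everyone whom the radar chain will reach before the deadline. It need not wait for the chain to get there.

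**Lemma 1.** For every token and pattern:

(a) If $\rho(n,u)>\rho^-(n,u)$ at a node other than the source, then a radio edge brings this node a counter of at least $n-1$.

(b) If some node has a counter of at least $m$, where $1\le m\le N$, then vehicle $m$ accepts. In particular, if vehicle $n\ge2$ accepts, so does vehicle $n-1$.

*Proof.* (a) The node is active, so some in-neighbor has a counter of at least $n-1$. If this in-neighbor were $(n,u-1)$ or $(n-1,u-\theta)$, it would be active. Its counter would then be at least $n+\lfloor(t-u)/\theta\rfloor$, and no increase could occur.

(b) Let $(j,u)$ be an earliest node with $\rho\ge m$. There $\rho^-<m$, so the node is active, $j\le m$, and $j+\lfloor(t-u)/\theta\rfloor\ge m$. Hence $m-j$ radar edges followed by memory edges lead from it to $(m,t)$, and $\rho(m,t)\ge m$. ∎

The source has counter $\lfloor(t-s)/\theta\rfloor$. Thus (b) also gives $\Lambda(t)\le N\theta$.

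## IV. The Lower Bound on the Total Gap $\ell$

Fix a certified protocol, its seed, the radar errors, a lead motion and a token with $s\ge0$. Let the ghost $x_0^s$ agree with $x_0$ up to time $s$ and then brake at $B$ until it stops. We claim that, for every pattern and every $n\ge1$,
$$
\text{vehicle } n \text{ does not accept}\quad\Longrightarrow\quad x_n(t+1)<x_0^s(t+1)-nL. \tag{1}
$$

Let $P$ be the set of nodes from which $(n,t)$ is reachable, including $(n,t)$ itself. By induction on time, the views in $P$ are determined by the edges into $P$ and the lead's views in $P$. These also determine $x_n(t+1)$. We prove (1) by induction on $n$, in two cases.

*The source is not in $P$.* Then no node $(0,u)$ with $u\ge s$ is in $P$. Replacing the lead motion by the ghost therefore leaves $x_n(t+1)$ unchanged. The new run has no collision, which gives (1). This case covers $n=1$, since every reachable node of vehicle $1$ is active.

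*The source is in $P$.* Then $0\le\rho(n,t)\le n-2$. Delete every radio edge that ends outside $P$. The views and counters in $P$ are unchanged, and these counters are at most $n-2$.

Suppose that some node has a counter of at least $n-1$ in the new pattern, and take an earliest one. It lies outside $P$, so it is not the source and has no incoming radio edge. Yet $\rho>\rho^-$ there, contradicting Lemma 1(a).

Hence vehicle $n-1$ does not accept in the new pattern. Safety and the induction hypothesis for that pattern give
$$x_n(t+1)<x_{n-1}(t+1)-L<x_0^s(t+1)-nL.$$
The left side is the same in both patterns, so (1) is proved.

Now let $T$ be an integer with $1\le T\le\Lambda(t)$, and put $s=t+1-T$. Vehicle $N$ does not accept $(s,t)$. If the lead has speed $v$ on $[s,t+1]$, it travels $vT$ in this interval, while the ghost travels at most $v^2/(2B)$. Therefore
$$
\ell(t+1)\ge vT-\frac{v^2}{2B}. \tag{2}
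$$

## V. The Protocol for an Exact Radar

The protocol has two components: a map from permissions to motion that preserves order, and small displacements that carry messages through the radar.

Put $a=\min(A,b)$ and fix an integer $D>V/a$. An *authority* is a nondecreasing sequence $E(u)$ that vanishes for $u<0$. Given $E$, set $r(u)=0$ for $u\le0$ and
$$r(u+1)=\min\{r(u)+V,\ E(u)\}\qquad(u\ge0).$$
Interpolate $r$ linearly and define the *planned motion*
$$z(t)=\frac1D\int_{t-D}^t r(y)\,dy.$$
Since $0\le r'\le V$, we have $0\le z'\le V$ and $|z''|\le V/D<a$. The motion up to time $u+1$ uses $E$ only up to time $u$. A pointwise larger authority gives a pointwise larger $z$. Moreover,
$$
\max\{r(t-D),\ r(t)-VD/2\}\le z(t)\le r(t)\le E(\lfloor t\rfloor), \tag{3}
$$
and for integers $t\ge0$,
$$
r(t+1)=\min_{-1\le u\le t}\big(E(u)+V(t-u)\big). \tag{4}
$$

A *shift* of size $\kappa$ and duration $w$ adds the acceleration $4\kappa/w^2$ for time $w/2$, and then its negative for time $w/2$. It moves the vehicle forward by $\kappa$, with an extra speed in $[0,2\kappa/w]$.

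Let $\delta=0$ and $\varepsilon>0$. Choose $q,\eta>0$ such that $V/q$ is an integer and
$$q+2N\eta\le\varepsilon,\qquad \eta<\frac q{2D},\qquad 4\eta\le a-\frac VD,\qquad 2\eta\le V_{\max}-V.$$

> **Model 1.**
>
> 1. Use the tokens with $0\le s\le t\le s+N\theta$. The value of $(s,t)$ is $Y(s)=q\lfloor x_0(s)/q\rfloor$.
> 2. In each period, every vehicle updates its counters and broadcasts the values and counters that it knows.
> 3. If $\theta<\infty$, a follower encodes this finite list at time $u$ as an integer $m\ge1$, and starts a shift of size $\eta2^{-u-1}/m$ and duration $1$. Its accumulated shift is $S_n(t)\in[0,\eta]$. If $\theta=\infty$, then $S_n=0$.
> 4. The authority $E_n(u)$ is the largest value of a token that vehicle $n$ has accepted by time $u$, or $0$ if there is none.
> 5. With $z_n$ the planned motion for $E_n$, the vehicle drives along $x_n=z_n+S_n-n(L+2\eta)$.

*The protocol can be executed.* The speed and acceleration limits hold by the choice of $\eta$. It remains to check that radar edges carry the counters.

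At integer times $r\in q\mathbb Z$, and so $z_{n-1}\in\frac q{2D}\mathbb Z$. Since $0\le S_{n-1}<q/(2D)$, vehicle $n\ge2$ recovers $S_{n-1}$ from each report by reduction modulo $q/(2D)$. At time $u+\theta$ it knows $S_{n-1}(u+1)-S_{n-1}(u)$, hence the list sent at time $u$.

The lead makes no shifts, and none are needed. Its counter is always $\lfloor(t-s)/\theta\rfloor$, and vehicle $1$ has measured $x_0(s)$ by time $s+\theta$.

*The protocol is certified.* Lemma 1(b) gives $E_n\le E_{n-1}$, so $z_n\le z_{n-1}$ for $n\ge2$. Also $E_1(u)\le x_0(u)$, so $z_1\le x_0$ by (3). Every distance $x_{n-1}-x_n$ is therefore at least $L+\eta$.

*The total gap is small.* Given a set of *good* integers, call $t$ *regular* if, for each $u<t$, at least $(v/V)(t-u)$ of the integers in $(u,t]$ are good. Fix $T$, let $u$ be good when $\Lambda(u)\le T$, and suppose that $v_0\le v$ at all times. A good $u$ satisfies $E_N(u)\ge x_0(u-T)-q$. This is trivial if $u-\Lambda(u)<0$, and follows from step 4 otherwise.

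Let $t\ge0$ be regular and $u\le t$. Let $u'$ be the last good time not after $u$, which exists by regularity. All good times in $(u',t]$ lie in $(u,t]$, so $V(t-u)\ge v(t-u')$. Hence
$$E_N(u)+V(t-u)\ge x_0(u'-T)-q+v(t-u')\ge x_0(t-T)-q.$$
By (3) and (4), $\ell(t+1)\le v(T+1)+VD/2+q+2N\eta$. Together with (2), this proves the following.

**Theorem 1.** *Let $N\ge1$ and $1\le\theta\le\infty$. The following hold for every pattern and all integers $t\ge0$ and $T\ge1$.*

*(a) Let $\delta\ge0$. If $T\le\Lambda(t)$ and the lead has speed $v$ on $[t+1-T,t+1]$, then every certified protocol has*
$$\ell(t+1)\ge vT-v^2/(2B).$$

*(b) Let $\delta=0$. Model 1 is certified. If the lead's speed never exceeds $v$ and $t$ is regular for $\{u:\Lambda(u)\le T\}$, then Model 1 has*
$$\ell(t+1)\le vT+V(1+D/2)+\varepsilon.$$

Model 1 uses no knowledge of the network. When $\Lambda$ is finite and constant in time, the least total gap with an exact radar is thus $v\Lambda$, up to a constant independent of $N$, $\theta$ and the pattern.

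For random patterns we use the maximal ergodic inequality [15]: a stationary sequence $\xi_i\ge0$ satisfies $\mathbb P(\sup_k k^{-1}\sum_{i=1}^k\xi_i>c)\le\mathbb E\xi_1/c$. Apply it backward in time to the indicators of the integers that are not good, with $c=1-v/V$. For a stationary set of good integers,
$$
\mathbb P(t\text{ is not regular})\le\frac V{V-v}\,\mathbb P(t\text{ is not good}). \tag{5}
$$

## VI. The Lag $\Lambda$ and the Capacity

### A. Networks with a uniform spreading rate

Consider a network on the vehicles $0,1,2,\dots$, restricted to $0,\dots,N$ for each $N$. Let $F(m,n)$ be the least $u$ such that a path through vehicles $m,\dots,n$ leads from $(m,0)$ to $(n,u)$.

**Definition 4 (Information delay).** A network that is stationary in time has *information delay* $\mu$ if $F(m,m+n)/n\to\mu$ in probability as $n\to\infty$, uniformly in $m$.

Thus $1/\mu$ is the speed of plain flooding, an instance of information velocity (see, e.g., [16]). The definition makes no reference to safety, and losses may be correlated.

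The limit exists, for example, when $\theta<\infty$ and radio edges occur independently with probabilities that depend only on $n-m$ and $u'-u$. Restarting at the first arrival at vehicle $m$ shows that $F(0,m+n)$ is stochastically at most the sum of independent copies of $F(0,m)$ and $F(0,n)$. Put $\mu=\inf_n\mathbb EF(0,n)/n$. The law of large numbers gives $\mathbb P(F(0,n)>(\mu+\gamma)n)\to0$ for each $\gamma>0$. Since $F(0,n)/n$ lies in $[0,\theta]$ and has mean at least $\mu$, it converges to $\mu$ in probability.

Now let $\theta<\infty$ and let the network have information delay $\mu$. Fix $0<\gamma<1$ and put
$$K=\lceil\gamma N\rceil,\quad G=\lfloor N/K\rfloor,\quad W=\lceil(\mu+\gamma)K\rceil,\quad T=GW+K\theta.$$
For the token $(s,s+T)$, consider the nodes $(iK,s+iW)$ with $0\le i\le G$. Since $G\le1/\gamma$, with probability tending to one each is reachable from the previous one.

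Each of these nodes has at least $K\theta$ periods left before the deadline. If the $i$-th is active, its counter is at least $(i+1)K$, which activates the next. The first is the source, so the last has a counter of at least $(G+1)K>N$. By Lemma 1(b), with probability tending to one,
$$\Lambda(s+T)\le T\le(\mu+\gamma+\gamma\theta)N+O(1).$$
Since $\gamma$ is arbitrary, Theorem 1(b) and (5) give $h^*\le\mu$ when $\delta=0$.

Conversely, take any protocol, certified or not, and a cruising lead. Let $0\le h<h'<\mu$, $T=\lfloor h'N\rfloor$ and $s=t+1-T$, with $t$ so large that the lead has speed $v$ from time $s$ on. With probability $1-o(1)$, no path leads from $(0,s)$ to $(N,t)$. Then $x_N(t+1)$ is the same when the lead is replaced by the ghost $x_0^s$. For large $N$ we have $vhN\le vT-v^2/(2B)$. On this event, $\ell(t+1)\le vhN$ therefore implies $x_0^s(t+1)-x_N(t+1)\le NL$, which means a collision in the ghost run. Hence
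$$
\mathbb P(\text{collision if the lead brakes at }s)\ \ge\ \mathbb P\big(\ell(t+1)\le vhN\text{ if it cruises}\big)-o(1), \tag{6}
$$
uniformly in such $t$. For a certified protocol the left side is zero. We have proved the main result.

**Theorem 2.** *Let the radar be exact with finite latency, and let the network have information delay $\mu$. Then $h^*=\mu$, and the capacity is*
$$\frac{v}{L+v\mu}.$$
*The bound $h^*\ge\mu$ holds for every $\delta\ge0$. Any protocols that achieve a mean time gap $h<\mu$ with probability tending to one also collide with probability tending to one when the lead brakes, in the sense of (6).*

### B. Limits of broadcasting

Suppose that all radio delays are at least $\tau$. For a token with $t-s=T$, put
$$R_i=\lfloor T/\theta\rfloor+\sum_{l=1}^{i}\big(1+\lfloor(T-l\tau)/\theta\rfloor\big),\qquad R(T)=R_{\lfloor T/\tau\rfloor}.$$
We claim that $\rho(n,u)\le R_i$, where $i=\lfloor(u-s)/\tau\rfloor$. This holds at the source. By induction on time, we need only check other nodes at which the counter increases. There Lemma 1(a) gives $i\ge1$ and $n-1\le R_{i-1}$, so $n+\lfloor(t-u)/\theta\rfloor\le R_i$. Since an active node $(N,t)$ has a counter of at least $N$,
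$$
R(\Lambda(t))\ge N\quad\text{whenever }\Lambda(t)<\infty. \tag{7}
$$
If $\theta=\infty$, then $R(T)=\lfloor T/\tau\rfloor$. If $\theta<\infty$, comparison of the sum with an integral gives
$$
\frac{T^2}{2\tau\theta}-1\le R(T)\le\frac{T^2}{2\tau\theta}+O(T+1). \tag{8}
$$

In the *range-$k$ network*, each packet reaches each follower within $k$ positions after exactly $\tau$ periods, independently with probability $1-p>0$. We show that (7) is nearly attained for $k=\infty$ and $\theta<\infty$. Put $K=\lceil4\ln N/\ln(1/p)\rceil$, or $K=1$ if $p=0$, and
$$T=\lceil\sqrt{2\tau\theta N}\rceil+2\theta K.$$
Except with probability at most $(N+1)N(T+1)p^K=o(1)$, every packet sent in $[s,t]$ reaches someone in every block of $K$ consecutive followers. Here the sender counts as reached.

Let $m$ be the largest counter at time $s+(i-1)\tau$, where $1\le i\le\lfloor T/\tau\rfloor$. For large $N$ we have $m\ge\lfloor T/\theta\rfloor\ge K$. If $m<N$, its holder activates a vehicle in $\{m+2-K,\dots,m+1\}$ at time $s+i\tau$. The largest counter thus grows by at least $R_i-R_{i-1}-(K-1)$.

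If no counter ever reached $N$, the last of these would be at least $R(T)-(K-1)T/\tau$. By (8) this is at least $N$ for large $N$, a contradiction. Hence $\Lambda(t)\le T$ with probability $1-o(1)$. For $p=0$ the same step applies to every $T$ and loses nothing, so $\Lambda=\min\{T:R(T)\ge N\}$.

Finally, consider the *lead-and-predecessor network*. The lead reaches everyone, and a follower reaches only the vehicle behind it, with delay $\tau\le\theta<\infty$ and no nominal losses. Vehicle $R_0+i$, if it exists, is active at time $s+i\tau$ for $1\le i\le\lfloor T/\tau\rfloor$.

Conversely, a node $(n,u)$ with a counter above $R_0$ satisfies $n\le R_0+\lfloor(u-s)/\tau\rfloor$. Indeed, if $\rho^-\le R_0$ there, then $n\le R_0+1$, and $u\ge s+\tau$ by Lemma 1(a). Otherwise such a counter came from a follower, either through a memory edge or by moving one vehicle in at least $\tau$ periods, and induction applies. Thus
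$$\Lambda=\min\{T:\lfloor T/\theta\rfloor+\lfloor T/\tau\rfloor\ge N\}.$$

Theorem 1 and (5) turn these estimates into the following statement.

**Theorem 3.** *Let the lead be cruising, and let all radio delays be at least $\tau$.*

*(a) Without radar, every certified protocol has $\ell(t)\ge v\tau N-v^2/(2B)$ at all large integer times, in every pattern.*

*(b) If $\theta<\infty$, every certified protocol has $\ell(t)\ge v\sqrt{2\tau\theta N}-O(1)$ at all large integer times, in every pattern. With an exact radar and the range-$\infty$ network, for any fixed $p<1$, Model 1 has*
$$\ell(t)\le v\sqrt{2\tau\theta N}+O(\log N)$$
*with probability tending to one as $N\to\infty$, uniformly in the integer $t$.*

*(c) With an exact radar, the lead-and-predecessor network has $h^*=\tau\theta/(\tau+\theta)$.*

## VII. The Protocol for a Radar with Errors

Model 1 reads arbitrarily small shifts, which is an idealization. We now let $\delta>0$ and send only one bit through each radar every $M$ periods. The shifts of nearby vehicles occur in order, so that each vehicle moves into the space just opened by its predecessor. This avoids a margin of order $\delta$ for every vehicle.

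Put $\eta=3\delta$. Choose an integer $w$ with $4\eta/w^2\le a-V/D$ and $2\eta/w\le V_{\max}-V$, and put $\theta'=\theta+w-1$. Divide the followers into $G$ consecutive groups with first vehicles, or *heads*, $1=n_1<\dots<n_G$. Choose integers $0=d_1<\dots<d_G$. For vehicle $n$ in group $g$, put
$$e_n=d_g+(n-n_g)\theta',\qquad\text{and let}\quad T=\max_n e_n.$$
Choose an integer $M\ge w$ with $Q:=VM>\eta$. The protocol runs in rounds $j\ge0$. It keeps integer counts $J_g(j)$, which are zero for $j<0$.

> **Model 2.**
>
> 1. Let $\hat x_i$ be the lead position inferred by vehicle $1$ from the report received at time $iM$. Let $J_0(j)$ be the largest of $0$ and the numbers $\lfloor(\hat x_i-\delta)/Q\rfloor$ for $0\le i\le j$.
> 2. At time $jM+d_g$, head $g$ sets $J_g(j)=\min\{J_g(j-1)+1,\ J_{g-1}(i)\}$. Here $i\le j$ is the latest round for which it knows $J_{g-1}(i)$, or $-1$ if there is none. All followers relay all known counts by radio.
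> 3. At time $jM+e_n$, vehicle $n$ of group $g$ starts a shift of size $\eta$ and duration $w$ if $J_g(j)>J_g(j-1)$. Its accumulated shift is $S_n$.
> 4. Its authority is $E_n(u)=(Q-\eta)J_g(\lfloor(u-T)/M\rfloor)$.
> 5. It drives along $x_n=z_n+S_n-o_n$, where $o_n=n(L+\varepsilon/N)+(g-1)\eta(T/M+2)$.

By construction,
$$
x_0(jM-\theta)-2\delta-Q\le QJ_0(j)\le x_0(jM). \tag{9}
$$
For $g\ge1$, induction shows that $J_g$ has increments in $\{0,1\}$ and that $J_g\le J_{g-1}$.

*The protocol can be executed.* The shifts of one vehicle do not overlap, so the limits hold. We show by induction on $j$, and then on $n$, that vehicle $n$ knows $J_g(j)$ at time $jM+e_n$. This is clear for a head.

Any other vehicle then receives a sample taken at time $jM+e_{n-1}+w\le jM+T$. At that time $S_{n-1}=\eta J_g(j)$. Also $z_{n-1}=z_n$, because both depend only on the group's counts from earlier rounds. The vehicle knows its own shift and the offsets. The report therefore gives $\eta J_g(j)$ to within $\delta<\eta/2$, which determines $J_g(j)$.

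*The protocol is certified.* Within a group, $z_n=z_{n-1}$ and $S_n(t)=S_{n-1}(t-\theta')\le S_{n-1}(t)$. If $n$ is the head of a group $g\ge2$, then $z_n\le z_{n-1}$ and
$$S_n(t)-S_{n-1}(t)\le\eta J_{g-1}(\lfloor t/M\rfloor)-\eta J_{g-1}(\lfloor(t-T-w)/M\rfloor)\le\eta(T/M+2).$$
The offset covers this difference. Finally, (3) and (9) give $z_1(t)+S_1(t)\le QJ_1(\lfloor t/M\rfloor)\le x_0(t)$. All distances are thus at least $L+\varepsilon/N$.

*The total gap is small.* Call $j\in\mathbb Z$ good if, for every $g\ge2$, radio and memory edges lead from $(n_{g-1},jM+d_{g-1})$ to $(n_g,jM+d_g)$. Define $\hat J(-1)=0$ and
$$\hat J(j)=\min\{\hat J(j-1)+\mathbf 1_{\{j\text{ good}\}},\ J_0(j)\}.$$
Then $J_g(j)\ge\hat J(j)$ for all $g$. In a good round this follows from step 2 with $i=j$, by induction on $g$. In any other round $\hat J$ does not increase.

Suppose that $v_0\le v$ and that $j\ge0$ is regular. Unrolling the recursion and using (9),
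$$Q\hat J(j)\ge\min_{-1\le i\le j}\big(QJ_0(i)+vM(j-i)\big)\ge x_0(jM-\theta)-2\delta-Q.$$
The authority rises by less than $VM$ per round, so $r_N((j+1)M+T)=(Q-\eta)J_G(j)$. By (3), $z_N+S_N\ge QJ_G(j)$ from time $(j+1)M+T+D$ on.

Given a large $t$, take $j=\lfloor(t-T-D)/M\rfloor-1$. If this $j$ is regular, then
$$
\ell(t)\le v(T+D+2M+\theta)+VM+2\delta+G\eta(T/M+2)+\varepsilon. \tag{10}
$$

It remains to choose the groups. Take $M=\lceil\sqrt N\rceil$ and groups of $K$ vehicles, the last possibly smaller.

Let $F_r$ be defined like $F$ but without radar edges. Say that a stationary network has *radio delay at most $\mu_r$* if $\mathbb P(F_r(m,m+n)>(\mu_r+\gamma)n)\to0$ for each $\gamma>0$, uniformly in $m$. In that case choose $K=\lceil\gamma N\rceil$ and $d_g=(g-1)\lceil(\mu_r+\gamma)K\rceil$. Then $G$ is bounded, so a round is good with probability $1-o(1)$. The right side of (10) is at most $v(\mu_r+\gamma+\gamma\theta')N+O(\sqrt N)$.

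In the range-$\infty$ network, choose $K=\lceil\sqrt N\rceil$ and $d_g=2\tau(g-1)$. Any of $N-2$ followers can relay a count between two heads. A round therefore fails to be good with probability at most $G(1-(1-p)^2)^{N-2}=o(1)$. Both $T$ and $G$ are $O(\sqrt N)$, and so is the right side of (10). Applying (5) to the rounds proves the last theorem.

**Theorem 4.** *Let the radar have any finite latency and any error bound $\delta>0$. Model 2 is certified, and:*

*(a) In a stationary network with radio delay at most $\mu_r$, we have $h^*\le\mu_r$.*

*(b) In the range-$\infty$ network with fixed $p<1$ and a cruising lead, Model 2 achieves $\ell(t)=O(\sqrt N)$ with probability tending to one as $N\to\infty$, uniformly in large $t$ and in the radar errors. By Theorem 3(b), this order is optimal.*

**Example 1.** Consider the range-$k$ network with $k<\infty$ and $\tau/k\le\theta<\infty$. Every $\tau$ periods, a broadcast from the rearmost informed vehicle advances a message by $k-\sum_{i=1}^kp^i$ positions on average. Once the target is within range, the remaining wait is geometric. No edge moves faster than $k/\tau$. Theorems 2 and 4 give, for every $\delta\ge0$,
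$$\frac\tau k\le h^*\le\frac{\tau}{k-\sum_{i=1}^kp^i}.$$
Neither bound depends on the quality of the radar.

Take $L=6$ m, $v=30$ m/s, a radio delay of 0.1 s, a radar latency of 0.3 s, $k=10$ and $p=0.2$. The capacity is between 17,100 and 17,150 vehicles per hour. It is at most 12,000 with the radio alone, and at most 7,200 with the radar alone.

**Example 2.** Take a period of 0.1 s, $\tau=1$, $\theta=3$, an exact radar and the range-$\infty$ network with $p=0$. Then $\Lambda=23$ for $N=100$ and $\Lambda=75$ for $N=1000$. With $v=30$ m/s, $V=31$ m/s and $a=3$ m/s², we may take $D=104$, and the constant in Theorem 1(b) is below 165 m for small $\varepsilon$. Model 1 keeps total gaps of at most 234 m and 390 m. Passive safety requires at least 300 m and 3000 m.

## VIII. Conclusion

We determined the capacity of a cooperative platoon that must stay collision-free under arbitrary radio failure. With an exact, reliable radar of any finite latency, and a stationary network with a uniform spreading rate, the least mean time gap equals the time that information needs to pass one vehicle. Certification then costs nothing in the limit of long platoons. The radar guarantees that a permission will arrive, and the radio lets vehicles farther back rely on that guarantee early. Bounded radar errors preserve the time gap set by the radio and the order $\sqrt N$ under all-to-all broadcast.

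The results assume a common clock, exact actuation, followers that do not brake on their own initiative, and a network law independent of spacing and packet size. The additive constant in Theorem 1 is significant for short platoons. Its best value, the exact $h^*$ under radar errors when the radar speeds up flooding, and a machine-checked proof of the two protocols remain open.
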